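# Deterministic Zeroth-Order Methods for Nonsmooth Convex Optimization Lose Exactly One Logarithm in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. state the rate $\mathcal O(\sqrt{p/(nT)})$ for their coordinate methods ZOOM and ZOOM-PB, with $n$ agents, $T$ rounds and smooth costs on $\mathbb R^p$. They leave nonsmooth costs open. We ask how much of this rate a deterministic method can keep when the cost is convex and Lipschitz and its values are exact. Let $N=nT/p$, with $2\le N\le c_0p$ for a small constant $c_0$. We construct examples on which any deterministic method has optimality gap $\Omega\big(N^{-1/2}\min\{\sqrt{\ln N},\ \ln p/\ln N\}\big)$. We also give a deterministic coordinate method that attains $\mathcal O(\sqrt{\ln N/N})$ when at most $\log_2N$ agents share one cost. The bounds match when $\ln p\ge(\ln N)^{3/2}$. In that range, accuracy $\epsilon$ takes $\Theta(p\epsilon^{-2}\ln(1/\epsilon))$ evaluations deterministically, whereas $\mathcal O(p\epsilon^{-2})$ suffice with randomization.

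## 1. Introduction

In decentralized zeroth-order (ZO) optimization, $n$ networked agents use function values alone to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The methods ZOOM and ZOOM-PB of [1] take forward or central differences along coordinate axes, and their analysis assumes smooth costs. The adversarial-example benchmark in [1] has a hinge loss, however, and a footnote there proposes nonsmooth problems for future study. Coordinate differences are fragile on such problems [2]. For instance, all central differences of $\max\{x_1,x_2,x_3\}-\frac12(x_1+x_2+x_3)$ vanish at the origin, although $(1,1,1)$ is a descent direction.

The usual repair is a random perturbation. We ask whether an adaptive choice of points can do equally well. For non-convex Lipschitz costs it cannot, because deterministic methods need exponentially many queries to reach Goldstein stationarity [3]. We therefore consider convex costs and measure the optimality gap.

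For this class, a randomized two-point method reaches accuracy $\epsilon$ with $\mathcal O(p\epsilon^{-2})$ evaluations [4]. With $nT$ evaluations this is the rate $\sqrt{p/(nT)}$. The deterministic method of Protasov [5] uses $\mathcal O(p^2\ln p\ln(1/\epsilon))$ evaluations. Kerger [6] proved the deterministic lower bound $\Omega(p^2/\ln p)$ at accuracy of order $p^{-1/2}$, and asked which of the logarithms are intrinsic. The best general lower bound we know is $\Omega(ps/\ln s)$, where $s=\min\{p,\epsilon^{-2}\}$ [7]. It holds for randomized methods too, so it cannot separate them from deterministic ones.

We show that the deterministic complexity is $\Theta(p\epsilon^{-2}\ln(1/\epsilon))$ when $\epsilon$ is small and $\ln p\ge\ln^{3/2}(1/\epsilon)$. To our knowledge, this is the first deterministic lower bound for this problem that exceeds the randomized upper bound. At accuracy $cp^{-1/2}$, for a small constant $c$, we narrow the known range from $[p^2/\ln p,\ p^2\ln^2p]$ to $[p^2,\ p^2\ln p]$. The lower bound covers ZOOM and ZOOM-PB with all coordinates, or with any deterministic coordinate rule. It does not cover random coordinates, and it does not address the smooth theorems of [1].

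Several ingredients are borrowed. Cutting sets of possible slopes at volume quantiles, followed by Urysohn's inequality, comes from [6]. Hidden directions with decreasing offsets go back to [8], and one estimate is the perceptron bound [9]. Our algorithm compares one-sided differences, as the randomized analysis in [10] does. It works on nested scales, as in lexicographic differentiation [11], and its outer loop is dual averaging [12].

## 2. Background and Assumptions

### 2.1. Network and Oracle

In each of $T$ rounds, every agent evaluates its cost at one point and exchanges arbitrary messages with its neighbors. The network then outputs a point $\hat x$. A method is *deterministic* if all queries and the output are functions of the earlier answers. We write $N=nT/p$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2. Gradient Approximation

For a function $\phi$, a point $x$, a coordinate $j$ and a step $\delta>0$, put

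$$D^+=\frac{\phi(x+\delta e_j)-\phi(x)}\delta,\qquad D^-=\frac{\phi(x)-\phi(x-\delta e_j)}\delta,\qquad D^0=\frac{D^++D^-}2 .$$

The two options of [1] use $D^+$ and $D^0$. For convex $\phi$ we have $D^-\le D^0\le D^+$.

### 2.3. Convex Geometry

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, $d\ge4$. Let $\mu$ be the uniform probability measure on $\mathbb B$, and let $\theta$ be uniform on the unit sphere. We use three classical facts.

- **Brunn–Minkowski [13].** If $\mathcal D\subset\mathbb R^k\times\mathbb B$ is closed and convex, then $\xi\mapsto\ln\mu\{w:(\xi,w)\in\mathcal D\}$ is concave, with values in $[-\infty,0]$.
- **Urysohn [13].** If $C\subset\mathbb B$ is nonempty, compact and convex, then $\mathbb E\max_{w\in C}\theta^\top w\ge\mu(C)^{1/d}$.
- **Concentration [14].** A 1-Lipschitz function of $\theta$ falls more than $s$ below its mean with probability at most $e^{-ds^2/4}$.

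The last two facts and a union bound give the following lemma, in which single points are allowed as sets.

**Lemma 1.** *For nonempty compact convex sets $C_1,\dots,C_m\subset\mathbb B$, there are a unit vector $\theta$ and points $w_q\in C_q$ such that*

$$\theta^\top w_q\ge\mu(C_q)^{1/d}-2\sqrt{\ln(2m)/d}\qquad\text{for all }q.$$

### 2.4. Assumptions

**Assumption 1.** The communication graph is undirected and connected.

**Assumption 2.** All agents have the same cost $f$ and receive its exact values.

**Assumption 3.** The cost $f$ is convex and 1-Lipschitz on $\mathbb R^p$. It attains its minimum $f^*$ at a point $x^*$ with $\|x^*\|\le1$.

A lower bound under Assumption 2 also holds for any larger class that permits noise or different local costs.

## 3. Proposed Algorithm and Main Results

### 3.1. Algorithm Description

A *state* $(x,r,\hat g,\rho)$ is *valid* if every subgradient of $f$ on the open ball $B(x,r)$ is within distance $\rho$ of $\hat g$. Algorithm 1 walks uphill along each axis until the two estimators agree.

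**Algorithm 1 (Refine).**

1. Input a valid state $(x,r,\hat g,\rho)$. Put $\phi(y)=(f(y)-\hat g^\top y)/\rho$ and $\chi=1/(3\sqrt p)$.
2. For $j=1,\dots,p$:
   - Set $\delta=\chi r/4$.
   - While $D^+-D^0>\chi/2$ at $x$, move to $x+\delta e_j$ if $D^0\ge0$, and to $x-\delta e_j$ otherwise.
   - Record $\Delta_j=D^0$ and set $r=\chi\delta/2$.
3. Output $(x,r,\hat g+\rho\Delta,\rho/2)$.

**Algorithm 2.**

1. Input positive integers $M$ and $S\ge\log_2M$. Put $\eta=1/(3\sqrt M)$, and let $\Pi$ be the projection onto $X=\{\|x\|\le1-\eta\}$.
2. For epochs $k=1,\dots,M$:
   - Set $x_k=\Pi(-\eta\sum_{i<k}\hat g_i)$, where $\hat g_i$ is the current estimate in state $i$.
   - Create state $k$ as $(x_k,\eta,0,1)$.
   - Apply Refine once to every state $i$ with $k-S<i\le k$.
3. Output $\hat x=\frac1M\sum_kx_k$.

The steps $\delta$ become exponentially small in $p$, so the algorithm relies on exact values.

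### 3.2. Convergence Analysis

**Theorem 1.** *Suppose Assumptions 1–3 hold. Algorithm 2 uses at most $18pMS$ evaluations and gives $f(\hat x)-f^*\le4/\sqrt M$. If $N\ge2$ and $n\le\min\{p,\log_2N\}$, then in $T$ rounds the network deterministically attains*

$$f(\hat x)-f^*=\mathcal O\big(\sqrt{\ln N/N}\big).$$

**Theorem 2.** *There are absolute constants $c,c_0>0$ with the following property. If $2\le N\le c_0p$, then for every deterministic method there is a cost satisfying Assumptions 2 and 3 on which*

$$f(\hat x)-f^*\ge\frac c{\sqrt N}\min\Big\{\sqrt{\ln N},\ \frac{\ln p}{\ln N}\Big\}.$$

**Remark 1.** The evaluation counts in the introduction follow by taking $n=1$ and solving for $T$. Both theorems also hold for minimization over the unit ball, the model of [6]. Indeed, Algorithm 2 queries only inside that ball, and its proof works for any comparison point $x^*$ in it. The hard costs can be restricted to the ball.

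We prove Theorem 2 in Section 4. Theorem 1 rests on the following lemma.

**Lemma 2.** *Refine uses at most $18p$ evaluations, all in the input ball. Its output is valid, and the output ball lies in the input ball.*

*Proof.* The function $\phi$ is convex and 1-Lipschitz on the input ball. Fix $j$, and suppose that the first move, if any, is to the right. The other case is symmetric.

After a move, the new $D^-$ equals the old $D^+\ge0$, so the walk never turns. A move requires $D^+-D^->\chi$. Hence $D^-\ge(s-1)\chi$ after $s\ge1$ moves. As long as $s\le2+1/\chi$, all evaluations lie within $(3+1/\chi)\delta\le r/2$ of the start. There $D^-\le1$, which forces $s\le1+1/\chi$. The walk therefore stops after $s_j\le1+1/\chi$ moves. The new ball and its translates by $\pm\delta e_j$ lie in the old ball.

Let $g$ be a subgradient of $\phi$ at a point $y$ of the new ball, whose radius is $\chi\delta/2$. Then

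$$g_j\le\frac{\phi(y+\delta e_j)-\phi(y)}\delta\le D^++\chi,$$

and similarly $g_j\ge D^--\chi$. Thus $|g_j-\Delta_j|\le3\chi/2$ and $s_j\le2+|g_j|/\chi$.

In the final ball these bounds hold for all $j$ at once. So $\|g-\Delta\|\le1/2$, which proves validity. The number of tests is $\sum_j(s_j+1)\le3p+\sqrt p/\chi=6p$, and each test takes three evaluations. ∎

*Proof of Theorem 1.* There are at most $MS$ calls of Refine. Let $y_i$ be the last center of state $i$. Take $g_i\in\partial f(y_i)$ and put $\tilde x_k=\Pi(-\eta\sum_{i<k}g_i)$. By Lemma 2,

$$\|x_k-\tilde x_k\|\le\eta\sum_{i<k}2^{-\min\{S,k-i\}}\le2\eta,\qquad\|y_k-x_k\|\le\eta .$$

The function $\omega(y)=\max_{x\in X}(y^\top x-\|x\|^2/2)$ has the 1-Lipschitz gradient $\Pi$, and $\omega(0)=0$. Hence for $x\in X$,

$$-\eta\sum_kg_k^\top x-\frac12\le\omega\Big(-\eta\sum_kg_k\Big)\le-\eta\sum_kg_k^\top\tilde x_k+\frac{M\eta^2}2 .$$

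For $x=(1-\eta)x^*$ we also have

$$f(x_k)-f^*\le2\eta+g_k^\top(y_k-x)\le5\eta+g_k^\top(\tilde x_k-x).$$

Averaging gives $f(\hat x)-f^*\le\frac1{2\eta M}+\frac{11}2\eta\le4/\sqrt M$.

On the network, take $S=\lceil\log_2N\rceil$. The calls within an epoch do not depend on each other, so the agents divide them and then broadcast the results. An epoch takes at most $18p\lceil S/n\rceil+n\le37pS/n$ rounds. Take $M=\lfloor N/(37S)\rfloor$. If $M=0$, output the origin, whose gap is at most 1. ∎

## 4. Worst-Case Examples

Since $2\le c_0p$, choosing $c_0$ small makes $p$ as large as needed. Put

$$m=nT+1,\qquad d=\lfloor p/2\rfloor,\qquad\kappa=4\sqrt{\ln(2m)/p},\qquad K=\lceil10N\rceil .$$

Then $4m\le p^2$. In any dimension at least $p/4$, the error term of Lemma 1 is at most $\kappa$. We write points as $u=(x,z)\in\mathbb R^{p-d}\times\mathbb R^d$.

**Lemma 3.** *Let $0<\epsilon\le1$. Suppose that for every deterministic procedure making $m$ queries $u_t$ of norm at most 10, there is a convex $\sqrt2$-Lipschitz function $h$ such that, when the procedure is run on $h$,*

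$$h(0)\le1,\qquad h(u_t)\ge-\epsilon\ \text{ for all }t,\qquad h(u^*)\le-2\epsilon\ \text{ for some }\|u^*\|\le1 .$$

*Then every deterministic method has gap at least $\epsilon/4$ on some cost satisfying Assumptions 2 and 3.*

*Proof.* Put $\tilde f(u)=\max\{h(u)/2,\ \|u\|-2\}$ and $f(u)=\tilde f(2u)/2$. Since $\tilde f(u^*)\le-\epsilon$, the minimizers of $\tilde f$ have norm below 2. So $f$ satisfies Assumption 3.

For $\|u\|>10$ we have $\tilde f(u)=\|u\|-2$, whatever $h$ is. Order the method's queries round by round, and count its output as a last query. The method can then be simulated with $m$ queries to $h$ of norm at most 10. The corresponding $h$ gives $f(\hat x)\ge-\epsilon/4$ and $f^*\le-\epsilon/2$. ∎

### 4.1. High Dimension

Suppose that $(K+1)^8\le p$, and set

$$J=\Big\lfloor\min\Big\{\sqrt{\ln K},\ \frac{\ln p}{8\ln(K+1)}\Big\}\Big\rfloor\ge1 .$$

We verify the hypothesis of Lemma 3 with $\epsilon=J/(256\sqrt K)$.

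The function $h$ will have one affine piece for each query. The $x$-slope of a piece combines $K$ hidden directions, with coefficient vector $\lambda$. Its $z$-slope $w$ stays undecided within a convex set. The aim is to make shrinking such a set cost order $p\ln K$ queries.

The obstacle is that a query at which many pieces tie can cut many sets at once. We answer it with a mixture of slopes, which confines the significant cuts to pieces with nearby $\lambda$. But a short mixture could be a nearly stationary slope. The next construction forces every short mixture to have a large $\ell_1$ norm.

**The coefficient set.** Consider arrays $\nu^1,\dots,\nu^J\in\mathbb R^K_+$ that satisfy

$$\|\nu^s\|_1+\|\nu^1+\dots+\nu^{s-1}\|\le1,\qquad s=1,\dots,J.\tag{2}$$

Constraint $s$ implies $\|\nu^1+\dots+\nu^s\|\le1$. Let $\Lambda$ be the compact convex set of sums $\lambda=\sum_s\nu^s$. On $\Lambda$ we have $\lambda\ge0$, $\|\lambda\|\le1$ and $\|\lambda\|_1\le J$.

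Put $b_{s,i}=20\kappa(K+1-i)(K+1)^{J-s}$. Let $G(\lambda)$ be the maximum of $\sum_{s,i}b_{s,i}\nu^s_i$ over the arrays with sum $\lambda$. Then $G$ is concave and upper semicontinuous, and $0\le G\le20\kappa(K+1)^J$. Since $(K+1)^J\sqrt K\le p^{3/16}$, for large $p$ we have

$$\kappa+\max_\Lambda G\le\frac1{128\sqrt K}.\tag{3}$$

**Lemma 4.** *Let $\xi\in\mathbb R^K$ satisfy $\xi_j\ge0$ and $\xi_i\le10\kappa$ for all $i>j$. Every maximizer $\lambda$ of $\xi^\top\lambda+G(\lambda)$ on $\Lambda$ is supported on $\{1,\dots,j\}$ and satisfies $\|\lambda\|_1\ge J(1-\|\lambda\|)$.*

*Proof.* Take an optimal array. For small $\delta>0$, define a *refill* of level $s$ as follows. If all later levels vanish, add $\delta e_j$ to $\nu^s$. Otherwise let $s'$ be the first later nonzero level, choose $i$ with $\nu_i^{s'}>0$, and move $\delta e_i$ from $\nu^{s'}$ to $\nu^s$.

If constraint $s$ has slack at least $\delta$, the refill preserves (2). Earlier constraints do not change, and the constraint of a vanishing level follows from the preceding one. At level $s'$ the first term falls by $\delta$ and the second rises by at most $\delta$. Constraints after $s'$ do not change.

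The refill raises the objective by at least $\delta b_{s,j}>0$ in the first case, and by $\delta(b_{s,i}-b_{s',i})>0$ in the second. So all constraints are tight. Thus $\|\nu^s\|_1\ge1-\|\lambda\|$ for every $s$, and summing gives the norm bound.

Now suppose that $\nu^s_{i'}>0$ for some $i'>j$, and take the last such $s$. Delete $\delta e_{i'}$ from $\nu^s$. This preserves (2), creates slack $\delta$, and loses at most $\delta(10\kappa+b_{s,i'})$. Then refill level $s$. The coordinate used is at most $j$. For $i<i'$ and $s<s'\le J$, the definition of $b$ gives

$$b_{s,i}\ge b_{s,i'}+20\kappa,\qquad b_{s,i}-b_{s',i}\ge b_{s,i'}+20\kappa,$$

and the first inequality also holds for $s=J$. So the gain exceeds the loss, a contradiction. ∎

**Hidden directions.** Split the queries $u_t=(x_t,z_t)$ into $K$ consecutive phases, each of at most $p/8$ queries. At the end of phase $j$, choose a unit vector $v_j$ with two properties:

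- it is orthogonal to $v_1,\dots,v_{j-1}$ and to every $x_t$ of phase $j$;
- it satisfies $v_j^\top x_t\le10\kappa$ for all earlier $t$.

The first property leaves a subspace of dimension at least $p/4$. Lemma 1, applied to the projections of the points $-x_t/10$ on this subspace, gives the second.

Put $a_t=(v_1^\top x_t,\dots,v_K^\top x_t)$. For a query in phase $j$, the first $j$ entries are known when it arrives, and the $j$th is zero. The remaining entries will be at most $10\kappa$. Let $\Lambda_j$ be the part of $\Lambda$ supported on $\{1,\dots,j\}$.

**One step of the oracle.** Put $\beta=128\ln(4m)$ and $L=\frac d8\ln K$. The oracle maintains a vector $\ell_t\in\mathbb R_+^K$, with $\ell_0=0$, and affine functions $R_1,\dots,R_t$ on $\mathbb R^K$ with nonnegative slopes. Define

$$\Phi_t(\lambda,w)=\max\Big\{0,\ \max_{q\le t}\big(w^\top z_q-R_q(\lambda)\big)\Big\},$$

$$\tau_t(\lambda)=\ell_t^\top\lambda+\beta\big(1+4\cdot\mathbf 1^\top\lambda-\|\lambda\|^2\big).$$

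**Lemma 5.** *For a query $t$ in phase $j$, one can choose $\lambda_t\in\Lambda_j$ and an affine $R_t$ with nonnegative slope, using only the data known at that time, so that the following hold.*

*(a) The vector $\lambda_t$ maximizes $a_t^\top\lambda+G(\lambda)+R_t(\lambda)$ over all of $\Lambda$, and $\|\lambda_t\|_1\ge J(1-\|\lambda_t\|)$.*

*(b) $\mu\{w:\ w^\top z_t-R_t(\lambda_t)\ge\Phi_{t-1}(\lambda_t,w)\}\ge e^{-\tau_{t-1}(\lambda_t)}$.*

*(c) For every $\lambda\in\Lambda_j$,*

$$\mu\{w:\ \Phi_t(\lambda,w)>\Phi_{t-1}(\lambda,w)\}\le\exp\Big(-\tau_{t-1}(\lambda)-\frac\beta2\|\lambda-\lambda_t\|^2\Big).$$

The proof is in the appendix. Let $y_t$ be the maximum in (a). By (c), the set where $\Phi_t(0,w)>0$ has measure at most $me^{-\beta}<1/2$. If $R_t(0)$ were negative, this set would contain a half-ball. Therefore

$$y_t\ge R_t(0)\ge0.\tag{4}$$

For $q\le t$, define the compact convex set

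$$C_{q,t}=\{w\in\mathbb B:\ w^\top z_q-R_q(\lambda_q)\ge\Phi_t(\lambda_q,w)\}.$$

The defining inequality is an equality on this set. To *fix piece $q$ at time $t$* means to choose $w_q\in C_{q,t}$ and put

$$P_q(x,z)=\sum_i\lambda_{q,i}\,v_i^\top x+G(\lambda_q)+w_q^\top z-\Phi_t(\lambda_q,w_q).$$

By the definition of $\Phi_t$ and Lemma 5(a),

$$P_q(u_q)=y_q,\qquad P_q(u_s)\le a_s^\top\lambda_q+G(\lambda_q)+R_s(\lambda_q)\le y_s\quad(s\le t).\tag{5}$$

**The oracle.** At query $t$ it performs four steps.

1. Choose $\lambda_t$ and $R_t$ by Lemma 5.
2. Answer with the maximum of $y_t$ and the values $P_q(u_t)$ of the pieces already fixed. These values involve only known entries of $a_t$.
3. Fix every unfixed piece $q\le t$ for which $\|\lambda_q\|<1/2$ or $\ell_{t-1}^\top\lambda_q\ge L$.
4. If some piece $q\le t$ is still unfixed and $\|\lambda_q-\lambda_t\|\le1/8$, choose one and set $\ell_t=\ell_{t-1}+16\lambda_q$. Otherwise set $\ell_t=\ell_{t-1}$.

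The next lemma shows, in particular, that Step 3 is always possible.

**Lemma 6.** *If piece $q\le t$ has not been fixed before query $t$, then $\mu(C_{q,t})\ge\frac12e^{-\tau_{q-1}(\lambda_q)}$.*

*Proof.* Put $\alpha=e^{-\tau_{q-1}(\lambda_q)}$. Lemma 5(b) gives $\mu(C_{q,q})\ge\alpha$, and Lemma 5(c) bounds what each later query removes. The sequence $\tau_s(\lambda_q)$ is nondecreasing in $s$, because all coefficient vectors are nonnegative.

Call query $s$ *near* if $\|\lambda_s-\lambda_q\|\le1/8$. Every other query removes at most $\alpha e^{-\beta/128}=\alpha/(4m)$.

At a near query with $q\le s<t$, piece $q$ is still unfixed in Step 4. So $\ell$ increases by $16\lambda'$ for some $\lambda'$ with $\|\lambda'-\lambda_q\|\le1/4$. Since $\|\lambda_q\|\ge1/2$, we have $\lambda_q^\top\lambda'\ge1/8$, and $\tau(\lambda_q)$ rises by at least 2. Query $q$ is itself near. Hence the $i$th near query after $q$ removes at most $\alpha e^{-2i}$. The total loss is at most $\alpha/4+\alpha/(e^2-1)<\alpha/2$. ∎

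**Completing the function.** Call a piece *open* if it is unfixed after query $m$, and *closed* otherwise. An open piece has $\tau_{q-1}(\lambda_q)\le L+\beta(1+4J)$. For large $p$ we have $\ln2+\beta(1+4J)\le L$, so Lemma 6 gives

$$\mu(C_{q,m})^{1/d}\ge e^{-2L/d}=K^{-1/4}.$$

Apply Lemma 1 to these sets together with the points $w_q$ of the closed pieces. Fix the open pieces at time $m$, using the points that the lemma provides. Then

$$\theta^\top w_q\ge K^{-1/4}-\kappa\ \ (q\text{ open}),\qquad\theta^\top w_q\ge-\kappa\ \ (q\text{ closed}).\tag{6}$$

Let $h=\max_qP_q$. It is convex and $\sqrt2$-Lipschitz, and $h(0)\le1$ by (3). It also reproduces every answer. Indeed, pieces fixed before query $t$ were included in answer $t$. By (5), all other pieces are at most $y_t$ at $u_t$, and $P_t(u_t)=y_t$. In particular, $h(u_t)\ge0$ by (4).

It remains to find a point where all pieces are negative. Step 4 only adds vectors with $\ell_{t-1}^\top\lambda_q<L$, so

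$$\|\ell_m\|^2\le m(32L+256)\le64mL.$$

Put $\sigma=\frac14\big(\ell_m/(8\sqrt{mL})+\mathbf 1/\sqrt K\big)$. Then $\sigma\ge0$ and $\|\sigma\|\le1/2$. A closed piece is of one of two kinds.

- If $\|\lambda_q\|<1/2$, then $\|\lambda_q\|_1\ge J/2$. Hence $\sigma^\top\lambda_q\ge J/(8\sqrt K)$.
- Otherwise $\ell_m^\top\lambda_q\ge L$. Since $m\le Kp/8$ and $d\ge p/4$,

$$\sigma^\top\lambda_q\ge\frac1{32}\sqrt{\frac Lm}\ge\frac1{64}\sqrt{\frac{\ln K}K}\ge\frac J{64\sqrt K}.$$

Take $u^*=(-\sum_i\sigma_iv_i,\ -\theta/2)$, so that $\|u^*\|\le1$. For open pieces, note that $\sigma^\top\lambda_q\ge0$ and $K^{-1/4}/2\ge J/(64\sqrt K)$. By (3) and (6), every piece satisfies

$$P_q(u^*)\le-\sigma^\top\lambda_q-\tfrac12\theta^\top w_q+\max_\Lambda G\le-\frac J{128\sqrt K}.$$

Lemma 3 gives a gap of at least $J/(1024\sqrt K)$. This proves Theorem 2 when $(K+1)^8\le p$.

### 4.2. Low Dimension

Now let $p<(K+1)^8$, so that $N>p^{1/8}/11$. Here $\ln p/\ln N=\mathcal O(1)$, and it suffices to apply Lemma 3 with $\epsilon=1/(100\sqrt N)$.

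We use the row construction of [6] with two changes. The rows are convex functions in place of linear ones. Their slopes also start in a ball polynomially larger than the width needed at the end, which pays for the logarithm lost in [6].

Put $k=\lceil10^6N\rceil\le p-d$ and $\rho=p^{-1/64}$. Each row $i\le k$ has a convex function $\Phi^i$ on $\mathbb B$, initially zero, and a number $\alpha_i$, initially $1/(4m)$. At query $t$ the oracle proceeds as follows.

1. Let $r_{t,i}$ be the largest $r$ with $\mu\{w:w^\top z_t-r\ge\Phi^i(w)\}\ge\alpha_i$.
2. Answer $y_t=\max_{i\le k}(x_{t,i}+\rho r_{t,i})$, and let $i_t$ attain the maximum.
3. Replace each $\Phi^i(w)$ by $\max\{\Phi^i(w),\ w^\top z_t-r_{t,i}\}$. Then divide $\alpha_{i_t}$ by $4m$.

By maximality of $r_{t,i}$, the replacement changes $\Phi^i$ on a set of measure at most the current $\alpha_i$. From now on, $\Phi^i$ denotes the final function. It is positive on a set of measure at most $1/4$. As in (4), this gives $r_{t,i}\ge0$. Hence $y_t\ge-10/\sqrt k\ge-\epsilon$.

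Let $C_t=\{w\in\mathbb B:w^\top z_t-r_{t,i_t}\ge\Phi^{i_t}(w)\}$, and let $n_i$ count the queries with $i_t=i$. The later cuts remove at most a quarter of the measure guaranteed in Step 1. So

$$\mu(C_t)\ge(4m)^{-(n_{i_t}+1)}\ge p^{-2(n_{i_t}+1)}.$$

Choose $\theta$ and $w_t\in C_t$ by Lemma 1, and put

$$P_t(x,z)=x_{i_t}+\rho\big(w_t^\top z-\Phi^{i_t}(w_t)\big),\qquad h=\max_tP_t .$$

Then $P_t(u_s)\le y_s$ for all $s$, with equality for $s=t$. So $h$ reproduces the answers. It is convex and $\sqrt2$-Lipschitz, and $h(0)\le0$.

Let $I=\{i:n_i+1>d/128\}$. For large $p$ we have $|I|\le400N$, so $u^*=(-\mathbf 1_I/(40\sqrt N),\ -\theta/2)$ has norm at most 1. If $i_t\notin I$, then $\mu(C_t)^{1/d}\ge\rho$, and

$$P_t(u^*)\le-\tfrac12\rho(\rho-\kappa)\le-\tfrac14p^{-1/32}\le-2\epsilon .$$

If $i_t\in I$, then $P_t(u^*)\le-1/(40\sqrt N)+\rho\kappa/2\le-2\epsilon$, because $\rho\kappa=o(p^{-1/2})$ and $N\le p$. Lemma 3 completes the proof of Theorem 2. ∎

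## 5. Conclusion

No deterministic method has optimality gap $\mathcal O(\sqrt{p/(nT)})$ on convex Lipschitz costs uniformly in the dimension, even with exact values and identical agents. When $2\le N\le c_0p$, $\ln p\ge(\ln N)^{3/2}$ and $n\le\log_2N$, the optimal rate for a common cost is $\Theta(\sqrt{\ln N/N})$, and coordinate differences attain it. When $p$ is a fixed power of $N$, a factor of order $\sqrt{\ln N}$ remains between our bounds.

## Appendix

### A. Proof of Lemma 5

Write $\Phi=\Phi_{t-1}$ and $\tau=\tau_{t-1}$. Identify the vectors supported on $\{1,\dots,j\}$ with $\mathbb R^j$. The set

$$U=\{\lambda\in\mathbb R^j:\ \tau(\lambda)>0,\ \max_i\lambda_i<2\}$$

is open and convex, and it contains $\Lambda_j$. For $\lambda\in U$ and $y\in\mathbb R$, put

$$V(\lambda,y)=\mu\{w:\ w^\top z_t-y\ge\Phi(\lambda,w)\},\qquad H(\lambda,y)=\ln V(\lambda,y)+\tau(\lambda).$$

Since $\Phi$ is jointly convex, Brunn–Minkowski shows that $\ln V$ is concave. Hence $H$ is concave.

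As a function of $y$, $V$ is nonincreasing and left-continuous. It equals 1 for very negative $y$ and 0 for large $y$. Therefore

$$\psi(\lambda)=\max\{y:\ H(\lambda,y)\ge0\}$$

is well defined, finite and concave on $U$. It is nondecreasing in each coordinate, because $\tau$ is nondecreasing on $U$ and $\Phi$ is nonincreasing in $\lambda$.

Let $\lambda_t$ maximize $a_t^\top\lambda+G(\lambda)+\psi(\lambda)$ on $\Lambda_j$. This uses only the first $j$ entries of $a_t$. The subdifferential of a sum of two proper convex functions is the sum of their subdifferentials when the relative interiors of their domains meet [15, Theorem 23.8]. So $\psi$ has a supergradient $r\in\mathbb R^j$ at $\lambda_t$ for which $\lambda_t$ maximizes $(a_t+r)^\top\lambda+G(\lambda)$ on $\Lambda_j$. Monotonicity of $\psi$ gives $r\ge0$. Extend $r$ by zeros and define

$$R_t(\lambda)=\psi(\lambda_t)+r^\top(\lambda-\lambda_t).$$

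Then $R_t\ge\psi$ on $U$.

(a) Lemma 4 applies to $\xi=a_t+r$, whatever the later hidden directions are. It places all maximizers over $\Lambda$ in $\Lambda_j$. So $\lambda_t$ is one of them, and it satisfies the norm bound.

(b) This is the inequality $H(\lambda_t,\psi(\lambda_t))\ge0$.

(c) Let $\lambda\in\Lambda_j$ and $y>R_t(\lambda)$. The midpoint of $(\lambda,y)$ and $(\lambda_t,\psi(\lambda_t))$ lies strictly above the graph of $R_t$, so $H$ is negative there. Concavity of $\ln V$ and the quadratic term of $\tau$ give

$$0>\tfrac12H(\lambda,y)+\tfrac12H(\lambda_t,\psi(\lambda_t))+\tfrac\beta4\|\lambda-\lambda_t\|^2 .$$

By (b), $V(\lambda,y)\le\exp(-\tau(\lambda)-\frac\beta2\|\lambda-\lambda_t\|^2)$. As $y\downarrow R_t(\lambda)$, the left side increases to $\mu\{w:w^\top z_t-R_t(\lambda)>\Phi(\lambda,w)\}$. This is the measure in (c). ∎
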